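# Minimax Rates for Pointwise Frontier Estimation with Long Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A panel of $N$ firms is observed over $T$ periods, and each firm has its own random production function of $d$ inputs. The frontier at an input level $x$ is the upper endpoint of the distribution of these functions at $x$. For twice differentiable functions, Kneip and Simar obtained the rate $N^{-1}+T^{-2/(d+4)}\log N$. We assume uniformly bounded second derivatives, independent exogenous inputs with densities bounded below, and a density of production levels that is bounded above and away from zero near the frontier. All bounds are taken as known. The errors need only be independent and centred, with bounded variance. We prove that the minimax rate is

$$N^{-1}+T^{-\frac{2}{d+4}}\,\ell^{-\frac{2d+6}{d+4}},\qquad \ell=\log\big(e+NT^{-\frac{2}{d+4}}\big),$$

provided $\ell\le T^{4/(d+2)^2}$. The logarithm therefore belongs in the denominator. Without the upper bound on the density, the rate $N^{-1}+(\log N/T)^{2/(d+4)}$ is attainable, and it is optimal when $N$ is at most a power of $T$. We also treat other orders of smoothness, other powers of mass near the frontier, and linear production functions.

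## 1 Introduction

Stochastic frontier models, introduced by Aigner, Lovell and Schmidt (1977), have to separate inefficiency from noise. Repeated observation of the same firms helps with this. Following Schmidt and Sickles (1984), the usual procedure estimates the production level of every firm and takes the largest estimate. Park and Simar (1994) bounded its error in the linear firm effect model. Kneip and Simar (1996) allowed each firm its own smooth production function. Their Theorem 2 gives the maximum the rates

$$\mathcal O_p\big(N^{-1}+T^{-\frac{2}{d+4}}\log N\big)\qquad\text{and}\qquad \mathcal O_p\big(N^{-1}+T^{-\frac12}\log N\big)\tag{1.1}$$

for twice differentiable and for linear functions respectively.

Several later papers concern the same maximum. Satchachai and Schmidt (2010) reduce its bias by a jackknife. Morozov (2022) gives conditions under which estimation noise leaves its limit law unchanged. The closest minimax analysis we know is that of Wang, Baharav, Han, Jiao and Tse (2022). In our terms they consider constant functions, Gaussian errors, and a share of order $u^\alpha$ of firms within distance $u$ of the frontier. They obtain the accuracy $N^{-1/\alpha}+(\log N/T)^{1/2}$, and a lower bound on the product $NT$. Ben-Moshe and Genesove (2025) take another route, fitting a parametric inefficiency law to low order panel moments.

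For a single cross section, endpoint estimation with noise has been studied by Hall and Simar (2002), Goldenshluger and Tsybakov (2004), Kneip, Simar and Van Keilegom (2015) and Brunel, Klusowski and Yang (2021). With known Gaussian noise, a recentred maximum converges at the rate $(\log N)^{-1/2}$. These results do not apply directly to a nonparametric panel. There the error of a firm's estimate has an unknown law, and it includes a smoothing bias that differs between firms.

This paper determines the best possible rate in the model of Kneip and Simar, under the explicit conditions of Section 2.1. The table gives the results for bounded second derivatives or linear functions, according to the behaviour of the density of production levels near the frontier. We write $\ell=\log(e+NT^{-\gamma})$.

| | Nonparametric, $\gamma=\frac{2}{d+4}$ | Linear, $\gamma=\frac12$ |
|---|---|---|
| Kneip and Simar | $N^{-1}+T^{-\gamma}\log N$ | $N^{-1}+T^{-1/2}\log N$ |
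| Density bounded below | $N^{-1}+T^{-\gamma}(\log N)^{\gamma}$ | $N^{-1}+T^{-1/2}(\log N)^{1/2}$ |
| Density bounded below and above | $N^{-1}+T^{-\gamma}\ell^{\gamma-2}$ | $N^{-1}+T^{-1/2}\ell^{-3/2}$ |

The last two rows are exact minimax rates when $N\ge2$ is at most a fixed power of $T$. The last row, which is the main result, remains exact for $\ell\le T^{4/(d+2)^2}$ and $\ell\le T$ respectively. Bounded error variances replace the sub-Gaussian condition used for (1.1).

Several tools are borrowed. Estimating a polynomial after a preliminary localization, and proving lower bounds by matching moments, go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Such methods were applied to repeated measurements by Tian, Kong and Valiant (2017), Lee and Kennedy (2026) and the preprint [18], where the target is a mixing distribution or density. A logarithm of the same type as $\ell$ occurs in Lee and Kennedy's rates. That polynomials of degree $k$ locate an edge to within roughly $k^{-2}$ is familiar from the Lanczos method (Kuczyński and Woźniakowski (1992)). We also use medians of means (Nemirovsky and Yudin (1983)) and telescoping over resolutions, as in multilevel Monte Carlo (Giles (2008)). The step we have not found elsewhere is a truncated product over many bandwidths. It controls the smoothing bias inside a polynomial of growing degree without any loss in the rate.

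Section 2 describes the model, the estimators and their rates. Section 3 gives the lower bounds. The proofs are in Section 4, and Section 5 concludes.

## 2 The general model

### 2.1 The model

We observe $(x_{it},y_{it})$ with

$$y_{it}=h_i(x_{it})+\epsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T.\tag{2.1}$$

The inputs lie in a compact rectangle $D\subset\mathbb R^d$. Fix an interior point $x$ of $D$ and put $\theta_i=h_i(x)$. The frontier $f=f(x)$ is the upper endpoint of the law of $\theta_i$. Fix positive constants $\alpha,s,L,\sigma,\rho_0$, together with $B\ge1$ and $0<c_0<1<c_1$.

**General Setup.**

(i) Different firms are independent, and the random functions $h_i$ have a common law.

(ii) We have $|f|\le B$. For $0\le u\le1$, the function $F(u)=P(f-\theta_i\le u)$ satisfies

$$F(u)\ge c_0u^\alpha,\tag{2.2}$$

$$F(u)\le c_1u^\alpha.\tag{2.3}$$

(iii) Given $h_i$ and the inputs of firm $i$, its errors are independent, with mean zero and variance at most $\sigma^2$.

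(iv) The inputs $x_{i1},\dots,x_{iT}$ are independent of each other and of $h_i$. They have unknown densities $\rho_{it}\ge\rho_0$ on $D$, where $\rho_0\le1/\mathrm{vol}(D)$.

(v) One of the following models holds.

(a) *Nonparametric model.* Almost surely there is a polynomial $P_i$ of degree less than $s$ with $|h_i(z)-P_i(z)|\le L|z-x|^s$ for all $z\in D$.

(b) *Linear model.* Each $h_i$ is affine, with its own intercept and slopes.

For either model, $\mathcal P$ denotes the class of all distributions satisfying (i)–(v). The larger class obtained by dropping (2.3) is denoted by $\mathcal P^0$. The letters $c,C$ stand for positive constants that depend only on $D$, $x$ and the constants above. Estimators may use these quantities. We set

$$(\gamma,\kappa)=\Big(\frac{s}{2s+d},\frac{s^2}{(s+d)^2}\Big)\ \text{ in (a)},\qquad(\gamma,\kappa)=\Big(\frac12,1\Big)\ \text{ in (b)},$$

and

$$\ell=\log\big(e+NT^{-\alpha\gamma}\big).$$

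The rates (1.1) correspond to $s=2$ and $\alpha=1$. Then (v)(a) holds if the second derivatives are uniformly bounded. Conditions (2.2) and (2.3) hold, with suitable constants, if the density of $\theta_i$ near $f$ is bounded below and above respectively. The 1995 text of Kneip and Simar leaves some technical conditions to a companion manuscript, so we treat both $\mathcal P$ and $\mathcal P^0$.

### 2.2 Estimation of $h_i(x)$

We need many independent estimates of each $\theta_i$, at several bandwidths. Take integers $k\ge1$ and $J\ge0$ such that

$$2^{Jd}(k/T)^{2\gamma}\le c_*,\tag{2.4}$$

where $c_*\le1$ is a small constant. Let $r_0\le1$ be the radius of a ball around $x$ contained in $D$. In model (a) the bandwidths are

$$b_j=2^{-j}r_0(k/T)^{1/(2s+d)},\qquad j=0,\dots,J.$$

In model (b) we take $J=0$ and $b_0=r_0$, and read $s=2$ in the construction, keeping $\gamma=1/2$.

Let $Q$ be the dimension of the space of polynomials of degree less than $s$. The shell $\{1/2<|u|<1\}$ is open, so it contains $Q$ points at which interpolation by these polynomials is uniquely solvable. By continuity it contains disjoint closed balls $U_1,\dots,U_Q$ with the following property. For any $u_l\in U_l$ there are unique weights $w_l$ such that $\sum_lw_lP(u_l)=P(0)$ for all these polynomials, and $\sum_l|w_l|\le C$.

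The sets $x+b_jU_l$ are called the *cells* of level $j$. All cells, at all levels, are disjoint. The expected number of a firm's inputs in a cell of level $j$ is at least

$$\lambda_j=c_2\,k\,(T/k)^{2\gamma}2^{-jd},\qquad c_2=\rho_0r_0^d\min_l\mathrm{vol}(U_l).$$

Call a firm *regular* if, for every $j$, each cell of level $j$ contains at least $\lambda_j/2$ of its inputs.

For a regular firm and each $j$, form $6k$ groups of $\lfloor\lambda_j/(12k)\rfloor$ tuples. A tuple consists of one observation from each cell of level $j$. Observations are taken in time order, and none is used twice. A tuple with inputs $x+b_ju_l$ and outputs $y_{(l)}$ gives the estimate $\sum_lw_ly_{(l)}$. Let $Y_{irj}$ be the average of these estimates over group $r$, and let

$$M_i=\operatorname{median}\{Y_{ir0}:\ k+1\le r\le5k+1\}.$$

The groups $r=1,\dots,k$ are reserved for a second step.

### 2.3 Frontier estimation

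Our first estimator $\tilde f$ is the maximum of $M_i$ over the regular firms, projected onto $[-B,B]$. It equals $-B$ if no firm is regular.

The second estimator refines $\tilde f$ by testing whether there are firms above a trial output level $y$. Put

$$\bar\ell=\min(\ell,T^\kappa),\quad n=\max(2,\lfloor c_3\bar\ell\rfloor),\quad m=\lceil\alpha\rceil+1,\quad k=m(n-1),\tag{2.5}$$

and take $J=\lceil(2/s)\log_2n\rceil$ in model (a). Both steps use only the first $N'=\min(N,\lceil T^{\alpha\gamma}e^{\bar\ell}\rceil)$ firms. When $\ell\le T^\kappa$, this is all of them. The window width and the resolution are

$$A=RC_1(k/T)^\gamma,\qquad \Delta=A/n^2.\tag{2.6}$$

Let $v_1,\dots,v_k$ be the zeros, with multiplicity, of $q^m$, where

$$q(v)=\prod_{j=1}^{n-1}\Big(1-\frac{v}{\sin^2(\pi j/n)}\Big).$$

This is the Fejér kernel in an algebraic variable. On $[0,1]$ it decays like $(n^2v)^{-1}$, and for negative $v$ it grows. Hence the average of $q((y-\theta_i)/A)^m$ over firms near $y$ rises sharply once $y$ is a few multiples of $\Delta$ below $f$.

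To estimate this average, define the following polynomials in $\zeta$:

$$Z_{ir}(\zeta)=Y_{ir0}+\sum_{j=1}^J(Y_{irj}-Y_{ir,j-1})\zeta^j,\qquad \Pi_i(y,\zeta)=\prod_{r=1}^k\Big(1-\frac{y-Z_{ir}(\zeta)}{Av_r}\Big).$$

Let $S_i(y)$ be the sum of the coefficients of $\zeta^0,\dots,\zeta^{Hk}$ in $\Pi_i(y,\zeta)$. Put

$$\Psi_i(y)=S_i(y)\,\mathbf 1\{|M_i-y|\le A/2\}$$

for regular firms, and $\Psi_i(y)=0$ for the others.

The sum of all the coefficients would use the smallest bandwidth in every factor. Its bias would be small enough, but the resulting bound on its second moment would be $e^{Ck\log k}$. Truncation at degree $Hk$ lowers this bound to $e^{Ck}$ and changes the mean only by an exponentially small amount.

Say that the level $y$ is *exceeded* if

$$\frac1{N'}\sum_{i=1}^{N'}\Psi_i(y)\ge C_0\Delta^\alpha.\tag{2.7}$$

The estimator $\hat f$ is the largest exceeded level $y\in\Delta\mathbb Z$ with $|y-\tilde f|\le2u_1A$. If there is no such level, or if $n<n_0$, we set $\hat f=\tilde f$. If $T<T_0$, we set $\hat f=0$. The constants $C_1,H,R,c_*,C_0,n_0,c_3,T_0,u_1$ are fixed in this order in Section 4.

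### 2.4 Rates of convergence

**Theorem 1** *For all $N,T\ge1$, in either model,*

$$\sup_{\mathcal P}E|\hat f-f|\le C\Big(N^{-1/\alpha}+T^{-\gamma}\min(\ell,T^\kappa)^{\gamma-2}\Big).$$

*In particular, for $\alpha=1$ and uniformly over $\mathcal P$:*

*(a) in the nonparametric model with $s=2$, if $\ell\le T^{4/(d+2)^2}$,*

$$|\hat f-f|=\mathcal O_p\Big(N^{-1}+T^{-\frac2{d+4}}\ell^{-\frac{2d+6}{d+4}}\Big);$$

*(b) in the linear model,*

$$|\hat f-f|=\mathcal O_p\Big(N^{-1}+T^{-\frac12}\min(\ell,T)^{-\frac32}\Big).$$

When $N=T$, these rates improve on (1.1) by the factors $(\log N)^{3-2/(d+4)}$ and $(\log N)^{5/2}$. More generally, if $T\to\infty$ and $NT^{-\alpha\gamma}\to\infty$, the risk is $o(T^{-\gamma})$. The optimal rate for estimating one production function from its own $T$ observations is $T^{-\gamma}$ (see Stone (1980) for model (a)). The frontier can thus be estimated at a faster rate than the functions that define it.

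The first step alone improves on (1.1), and it does not need (2.3).

**Theorem 2** *Compute $\tilde f$ from all $N$ firms with $k=\lceil\log(eN)\rceil$ and $J=0$, and set $\tilde f=0$ if (2.4) fails. For all $N,T\ge1$, in either model,*

$$\sup_{\mathcal P^0}E|\tilde f-f|\le C\Big(N^{-1/\alpha}+\big(\log(eN)/T\big)^\gamma\Big).$$

## 3 Optimality of the rates

Write $\mathcal R(\mathcal P)=\inf_{\bar f}\sup_{\mathcal P}E|\bar f-f|$, where the infimum is over all estimators. Define $\mathcal R(\mathcal P^0)$ in the same way.

**Theorem 3** *In either model:*

*(a) For all $N,T\ge1$,*

$$\mathcal R(\mathcal P)\ge c\Big(N^{-1/\alpha}+T^{-\gamma}\min(\ell,T)^{\gamma-2}\Big).$$

*(b) For every $p_0>0$ there is $c(p_0)>0$ such that, for $N\le T^{p_0}$,*

$$\mathcal R(\mathcal P^0)\ge c(p_0)\Big(N^{-1/\alpha}+\big(\log(eN)/T\big)^\gamma\Big).$$

*Part (b), and part (a) when $\ell\le T$, remain true if the inputs are known to be uniform and the errors are known to be i.i.d. $\mathcal N(0,\sigma^2)$, independent of the functions and inputs.*

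Theorems 1 and 3 together give

$$\mathcal R(\mathcal P)\asymp N^{-1/\alpha}+T^{-\gamma}\ell^{\gamma-2}\qquad\text{whenever }\ell\le T^\kappa.$$

In the linear model the two bounds agree for all $N$ and $T$. In both models, the noiseless rate $N^{-1/\alpha}$ is attainable over $\mathcal P$ if and only if $N=O(T^{\alpha\gamma})$. Part (b) shows that (2.3) cannot be dropped from Theorem 1.

**Remark 1** *Firm effects.* In the linear model, the proof of Theorem 3 uses only constant functions $h_i$. The same rates are therefore optimal in the linear firm effect model, where the slopes are common to all firms. Under the present conditions, this also sharpens the frontier rate of Park and Simar (1994), which is Theorem 4(b) of Kneip and Simar.

## 4 Proofs

We write $P_*$, $E_*$ and $\|\cdot\|_*$ for probability, expectation and the $L^2$ norm given a firm's function and inputs. The index $i$ is omitted when a single firm is considered.

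We use two published inequalities for a polynomial $P$ of degree at most $k$. Let $\|P\|_\infty$ be its maximum modulus on $[0,1]$.

The first is Bernstein's inequality for ellipses (DeVore and Lorentz (1993), Chapter 4). It states that $|P(w)|\le e^{k\eta}\|P\|_\infty$ for $w\in\mathbb C$, where $\eta\ge0$ and $\cosh\eta=|w|+|1-w|$. Since $1+\eta^2/2\le\cosh\eta\le1+2\operatorname{dist}(w,[0,1])$, it gives

$$|P(w)|\le\exp\Big(2k\sqrt{\operatorname{dist}(w,[0,1])}\Big)\|P\|_\infty.\tag{4.1}$$

The second is the weighted Markov inequality

$$\int_0^1|P'(u)|u^{\alpha-1}du\le C_\alpha k^2\int_0^1|P(u)|u^{\alpha-1}du.\tag{4.2}$$

It is a special case of the $L^1$ Markov inequality for doubling weights of Mastroianni and Totik (2000).

We also need a consequence of (2.3), which holds for all $u\ge0$ because $c_1>1$. For $y\in\mathbb R$ and $\lambda>0$,

$$E\Big(1+\frac{(y-\theta)_+}{\lambda}\Big)^{-m}\le\int_0^\infty\frac{m\,F((f-y)_++\lambda u)}{(1+u)^{m+1}}\,du\le C_3\big((f-y)_++\lambda\big)^\alpha,\tag{4.3}$$

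where $C_3=c_1m/(m-\alpha)$.

### 4.1 The individual estimates and their maximum

**Lemma 1** *There is a constant $C_1$ such that the following holds under (2.4), for every sufficiently small $c_*$, with $a=C_1(k/T)^\gamma$. A firm is regular with probability at least $1/2$, independently of its function. For a regular firm the $Y_{rj}$ are independent under $P_*$, and*

$$|E_*Y_{rj}-\theta|\le a2^{-js},\qquad\|Y_{rj}-\theta\|_*\le a2^{jd/2},\tag{4.4}$$

$$P_*(|M-\theta|\ge ua)\le(2/u)^{4k}\quad\text{for }u>0.\tag{4.5}$$

*In model (b), $E_*Y_{r0}=\theta$.*

*Proof.* By (2.4), $\lambda_j\ge2^{J-j}c_2k/c_*$. By Chernoff's bound, a firm fails to be regular with probability at most $Q\sum_je^{-\lambda_j/8}$. For small $c_*$ this is at most $1/2$, and $\lambda_j\ge12k$ for all $j$. Regularity and the formation of groups depend only on the inputs, and different groups share no observation. This proves the independence statements.

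The weights reproduce $P_i(x)=\theta$. So the bias of a tuple is at most $CLb_j^s\le C(k/T)^\gamma2^{-js}$ in model (a), and it is zero in model (b). The variance of a tuple is at most $C\sigma^2$. A group contains at least $\lambda_j/(24k)$ tuples, so $Y_{rj}$ has variance at most $C(k/T)^{2\gamma}2^{jd}$. This proves (4.4).

If $|M-\theta|\ge ua$, then at least $2k+1$ of the $4k+1$ estimates deviate by at least $ua$. By (4.4) and independence, this has probability at most $2^{4k+1}u^{-4k-2}$. This gives (4.5) for $u\ge2$, and (4.5) is trivial for $u<2$. ∎

From now on $A=Ra$, as in (2.6), where $R\ge16$ is the constant chosen in Lemma 4. We take $c_*$ so small that (2.4) implies $A\le1$.

**Lemma 2** *Assume (2.4), and let $\tilde f$ be computed from $N'$ firms. On $\mathcal P^0$,*

$$P(\tilde f<f-u)\le\exp\big(-cN'\min(u,1)^\alpha\big)\quad\text{for }u\ge2A,\tag{4.6}$$

$$P(\tilde f>f+uA)\le N'u^{-4k}\quad\text{for }u\ge1.\tag{4.7}$$

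*On $\mathcal P$, if $k\ge m$, the last bound can be replaced by $C_3N'A^\alpha u^{-3k}$.*

*Proof.* We have $\tilde f\ge f-u$ as soon as one regular firm satisfies $f-\theta\le u/2$ and $|M-\theta|<A$. Each firm does so with probability at least $\frac14c_0\min(u/2,1)^\alpha$. This gives (4.6).

By (4.5) and a union bound,

$$P(\tilde f>f+uA)\le N'E\big(u+(f-\theta)/A\big)^{-4k}.$$

This gives (4.7). If $k\ge m$, the integrand is at most $u^{-3k}(1+(f-\theta)/A)^{-m}$, and (4.3) gives the last assertion. ∎

**Proof of Theorem 2.** If (2.4) fails, the claimed rate is bounded below by a constant, while the risk is at most $B$. Otherwise $N\le e^k$, so the right side of (4.7) is at most $(e/u^4)^k$. Integrating this bound and (4.6), and using $|\tilde f-f|\le2B$, gives $E|\tilde f-f|\le C(A+N^{-1/\alpha})$. ∎

### 4.2 The test statistic

In this subsection $n\ge2$, $k=m(n-1)$, $J$ is as in Section 2.3, and (2.4) holds. The $k$ groups have different biases, so we need bounds on $q^m$ that survive a separate perturbation of each factor.

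**Lemma 3** *Let $\beta_1,\dots,\beta_k$ be real numbers with $|\beta_r|\le n^{-2}$, and let*

$$G(v)=\prod_{r=1}^k\Big(1-\frac{v+\beta_r}{v_r}\Big).$$

*Then $\prod_rv_r^{-1}\le4^k$, and*

*(a) $|G(v)|\le(2e^4)^m(1+n^2v_+)^{-m}$ for $-n^{-2}\le v\le1$;*

*(b) $G(v)\ge n^2|v|/10$ for $v\le-n^{-2}$.*

*Proof.* The product formula for $\sin n\vartheta$ gives

$$\frac{\sin^2n\vartheta}{\sin^2\vartheta}=4^{n-1}\prod_{j=1}^{n-1}\big(\sin^2(\pi j/n)-\sin^2\vartheta\big).$$

Letting $\vartheta\to0$ shows that $\prod_j\sin^2(\pi j/n)=n^24^{1-n}$, which proves the first claim. It follows that $q(\sin^2\vartheta)=\sin^2(n\vartheta)/(n^2\sin^2\vartheta)$. Thus both $q(w)$ and $n^2wq(w)$ are bounded by $1$ on $[0,1]$. By (4.1), for $v\le1$ and real $\tau$,

$$(1+n^2v_+)\,|q(v_++\mathrm i\tau)|\le2e^{2n\sqrt{|\tau|}}.\tag{4.8}$$

Put $\delta=2n^{-2}$, and let $p_\delta(\tau)=\delta/\{\pi(\delta^2+\tau^2)\}$ be the Cauchy density. The Poisson formula for a half plane gives

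$$\log(|z|+\delta)=\int\log|z+\mathrm i\tau|\,p_\delta(\tau)\,d\tau\qquad\text{for real }z.$$

For $-n^{-2}\le v\le1$ we therefore have

$$\log|G(v)|\le\sum_r\log\frac{|v_r-v_+|+\delta}{v_r}=m\int\log|q(v_++\mathrm i\tau)|\,p_\delta(\tau)\,d\tau.$$

Since $\int\sqrt{|\tau|}\,p_\delta(\tau)\,d\tau=\sqrt{2\delta}=2/n$, part (a) follows from (4.8).

If $v\le-n^{-2}$, every factor of $G$ is at least $1$. A factor with $v_r=\sin^2(\pi/n)\le10/n^2$ is at least $1+(n^2|v|-1)/10$. This proves (b). ∎

**Lemma 4** *There are constants $H,K,R,C_2$ with the following property. For a regular firm and $y\in\mathbb R$, put $v=(y-\theta)/A$ and $\omega=n^2v=(y-\theta)/\Delta$. Then*

*(a) $E_*\Psi(y)\ge-C_2(1+\omega_+)^{-m}$ for all $\omega$, and $E_*\Psi(y)\le C_2(1+\omega)^{-m}$ for $\omega\ge0$;*

*(b) $E_*\Psi(y)\ge|\omega|/40$ if $-n^2/4\le\omega\le-20$;*

*(c) $E_*\Psi(y)^2\le2^m(2K)^{2k}(1+v_+)^{-m}$.*

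*Proof.* Let $\varrho=2^{s/2}$. Choose an integer $H$ with $8\varrho^{-H}\le\frac14\min(1,\varrho-1)$, and put $K=2^{dH+4}$. Choose

$$R\ge\max\Big(16,\ 8\sqrt K,\ \frac{\varrho(\varrho+1)}{\varrho-1}\Big).$$

*Step 1: bounds on two circles.* With $\xi_j=Y_{rj}-\theta$,

$$Z_r(\zeta)-\theta=(1-\zeta)\sum_{j<J}\xi_j\zeta^j+\xi_J\zeta^J.$$

By (4.4),

$$|E_*Z_r(\zeta)-\theta|\le(1+\varrho)a\sum_{j\ge0}\varrho^{-j}\le A\qquad\text{for }|\zeta|=\varrho,$$

$$\|Z_r(\zeta)-\theta\|_*\le2a\sum_{j\ge0}2^{-jd/2}\le A\qquad\text{for }|\zeta|=2^{-d}.$$

The $r$th factor of $\Pi$ is $\{v_r-v+(Z_r(\zeta)-\theta)/A\}/v_r$. The factors are independent, $v_r\le1$, and $\prod_rv_r^{-1}\le4^k$. Hence $\{8(1+|v|)\}^k$ bounds $|E_*\Pi(y,\zeta)|$ on the first circle, and it bounds $\|\Pi(y,\zeta)\|_*$ on the second.

*Step 2: truncation.* Let $\pi_p$ be the coefficient of $\zeta^p$ in $\Pi$. Cauchy's formula on the two circles, with Minkowski's inequality on the second, gives

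$$|E_*\pi_p|\le\{8(1+|v|)\}^k\varrho^{-p},\qquad\|\pi_p\|_*\le\{8(1+|v|)\}^k2^{dp}.$$

Since $Z_r(1)=Y_{rJ}$, we have $\sum_pE_*\pi_p=G(v)$ with $\beta_r=(\theta-E_*Y_{rJ})/A$. In model (a), $|\beta_r|\le2^{-Js}\le n^{-2}$. In model (b), $\beta_r=0$. Summing the first bound over $p>Hk$ and the second over $p\le Hk$ yields

$$|E_*S(y)-G(v)|\le\Big(\frac{1+|v|}{4}\Big)^k,\qquad\|S(y)\|_*\le\{K(1+|v|)\}^k.\tag{4.9}$$

*Step 3: localization.* Let $p_*=P_*(|M-y|\le A/2)$. The median is independent of $S(y)$ under $P_*$. So $E_*\Psi=p_*E_*S$ and $E_*\Psi^2=p_*\|S\|_*^2$.

If $|v|\ge1$, the event $|M-y|\le A/2$ implies $|M-\theta|\ge|v|A/2$. By (4.5), (4.9) and $R^2\ge64K$,

$$(E_*\Psi)^2\le E_*\Psi^2\le\Big(\frac4{R|v|}\Big)^{4k}(2K|v|)^{2k}\le(2|v|)^{-2k}.$$

Since $k\ge m$ and $2^{-k}\le Cn^{-2m}$, this proves (a) and (c) for $|v|\ge1$.

If $|v|\le1$, then (4.9) gives $|E_*\Psi-p_*G(v)|\le p_*2^{-k}$ and $E_*\Psi^2\le(2K)^{2k}$. The second bound proves (c). The first proves (a), by Lemma 3 and because $2^{-k}\le C(1+\omega_+)^{-m}$ in this range.

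Finally, if $|v|\le1/4$, then $p_*\ge1-(8/R)^{4k}\ge1/2$. Under the condition of (b), Lemma 3(b) gives $E_*\Psi\ge\frac12(|\omega|/10-1)\ge|\omega|/40$. ∎

### 4.3 Proof of Theorem 1

*Choice of constants.* Put $C_4=C_2C_3$ and $C_0=C_4+1$. Choose $W\ge40$ so large that

$$\frac{c_0W}{160}\Big(\frac W2\Big)^\alpha-C_4(W+2)^\alpha\ge C_0+1.\tag{4.10}$$

Choose $n_0\ge3$ with $n_0^2\ge4(W+1)$.

We have $n\le k$, and in model (a) $1/\kappa=1+d/(s\gamma)$. In both models, therefore,

$$2^{Jd}(k/T)^{2\gamma}\le2^d(k^{1/\kappa}/T)^{2\gamma}.$$

Also $k\le m\max(1,c_3T^\kappa)$. So (2.4) holds for $T\ge T_0$ if $c_3$ is small and $T_0$ is large. We require in addition that $1/(mc_3)\ge2\log(2Ke)$.

For $T<T_0$ the claimed rate is at least $T_0^{-2}$, and there is nothing to prove. Assume $T\ge T_0$. Then $n\asymp k\asymp\bar\ell$, and

$$\Delta\asymp T^{-\gamma}\bar\ell^{\gamma-2},\qquad e^{\bar\ell}-e\le N'T^{-\alpha\gamma}\le2e^{\bar\ell}.\tag{4.11}$$

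*The first estimator.* By (4.11), $N'A^\alpha\le e^{Ck}$. Lemma 2 then gives a constant $u_0\ge1$ such that $P(\tilde f>f+uA)\le(u_0/u)^{3k}$ for $u\ge1$. Put $u_1=eu_0$. Integrating this bound and (4.6) gives

$$E(\tilde f-f)^2\le C\big(A^2+(N')^{-2/\alpha}\big).\tag{4.12}$$

If $n<n_0$, then $A\asymp\Delta\asymp T^{-\gamma}$. Since $(N')^{-1/\alpha}\le N^{-1/\alpha}+T^{-\gamma}$, the theorem follows from (4.12).

Now let $n\ge n_0$. Then $\bar\ell\ge k/(mc_3)$, so (4.11) gives

$$N'A^\alpha\ge c\,(2Ke)^{2k}.\tag{4.13}$$

Using (4.6) with $u=2A$, the upper tail bound above and (4.12), we obtain

$$P(|\tilde f-f|>u_1A)\le Ce^{-k},\qquad E(\tilde f-f)^2\le CA^2.\tag{4.14}$$

*Means of the test statistic.* If $y\ge f$, Lemma 4(a) and (4.3) give

$$E\Psi_i(y)\le C_4\Delta^\alpha=(C_0-1)\Delta^\alpha.$$

Let $y^*$ be a grid point in $[f-(W+1)\Delta,\,f-W\Delta]$, and note that $(W+1)\Delta\le A/4$. A firm is regular and satisfies $f-\theta\le W\Delta/2$ with probability at least $\frac12c_0(W\Delta/2)^\alpha$. For such a firm, at $y=y^*$, we have $-n^2/4\le\omega\le-W/2$. Lemma 4(b) then gives $E_*\Psi\ge W/80$. For all other firms we use Lemma 4(a) and (4.3). By (4.10),

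$$E\Psi_i(y^*)\ge(C_0+1)\Delta^\alpha.$$

*Errors of the tests.* For $y\ge f-A$, Lemma 4(c) and (4.3) give $E\Psi_i(y)^2\le C(2K)^{2k}A^\alpha$. The firms are independent. By Chebyshev's inequality and (4.13), the average in (2.7) deviates from its mean by $\Delta^\alpha$ or more with probability at most

$$\frac{C(2K)^{2k}A^\alpha}{N'\Delta^{2\alpha}}=\frac{C(2K)^{2k}n^{4\alpha}}{N'A^\alpha}\le Cn^{4\alpha}e^{-2k}.$$

Let $\Omega$ be the event that $|\tilde f-f|\le u_1A$, that $y^*$ is exceeded, and that no grid point in $[f,f+3u_1A]$ is exceeded. There are at most $Cn^2$ such grid points, so $P(\Omega^c)\le Ce^{-k}$.

On $\Omega$, the search interval $[\tilde f-2u_1A,\tilde f+2u_1A]$ contains $y^*$ and does not extend beyond $f+3u_1A$. Hence $y^*\le\hat f<f$. In every case $|\hat f-f|\le|\tilde f-f|+2u_1A$. By (4.14) and the Cauchy–Schwarz inequality,

$$E|\hat f-f|\le(W+1)\Delta+CAe^{-k/2}\le C\Delta.$$

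With (4.11), this proves the theorem. ∎

### 4.4 Proof of Theorem 3

Let $\mu$ be the law on $[0,1]$ with distribution function $u^\alpha$. Fix $\eta\in(0,1)$ and $\delta_0\in(0,1/2]$ such that $1-\eta\ge c_0$ and $(1+\eta)(1-\delta_0)^{-\alpha}\le c_1$. For $0<\delta\le\delta_0$ let $\psi(u)=\delta+(1-\delta)u$, and write $\psi_\#$ for the image of a measure under $\psi$.

**Lemma 5** *There are constants $c_4\le\delta_0$ and $C_5$ with the following property. Let $k\ge1$ be an integer and $0<p\le1$. Suppose that*

$$\delta\le c_4k^{-2}\qquad\text{or}\qquad C_5\,p\,k^{2\alpha+2}e^{3k\sqrt\delta}\le1.$$

*Then there is a function $\chi$ with $|\chi|\le\eta$ such that*

$$\mu_0=p\mu+(1-p)\psi_\#\mu\qquad\text{and}\qquad\mu_1=\psi_\#\big((1+\chi)\mu\big)$$

*are probability measures with the same moments up to order $k$.*

*Proof.* Give the polynomials of degree at most $k$ the norm $\|\cdot\|_1$ of $L^1(\mu)$, and consider the functional

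$$\mathcal L(P)=p\int(P\circ\psi^{-1}-P)\,d\mu.$$

On $[0,1]$ we have $|\psi^{-1}(u)-u|\le2\delta$. Taylor's formula and (4.2) give

$$|\mathcal L(P)|\le\sum_{j\ge1}\frac{(2\delta)^j}{j!}\|P^{(j)}\|_1\le\big(e^{2C_\alpha k^2\delta}-1\big)\|P\|_1.$$

For a second bound, use the classical Markov inequality $\|P'\|_\infty\le2k^2\|P\|_\infty$. It shows that $|P|\ge\|P\|_\infty/2$ on a subinterval of $[0,1]$ of length $1/(4k^2)$. Hence $\|P\|_\infty\le Ck^{2\alpha+2}\|P\|_1$, and (4.1) gives

$$|\mathcal L(P)|\le C\,p\,k^{2\alpha+2}e^{3k\sqrt\delta}\|P\|_1.$$

Under either hypothesis, with suitable constants, $\mathcal L$ has norm at most $\eta$. By the Hahn–Banach theorem, $\mathcal L(P)=\int P\chi\,d\mu$ for some $\chi$ with $|\chi|\le\eta$. Taking $P(u)=\psi(u)^j$ for $j=0,\dots,k$ proves the claim. ∎

We use Le Cam's two point bound. If two admissible laws of the data are at total variation distance at most $1/2$, the minimax risk is at least one quarter of the distance between their frontiers.

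*Perturbed firms.* Take uniform inputs and independent $\mathcal N(0,\sigma^2)$ errors. In this subsection $A\in(0,1]$ and $k$ are free parameters. For $\nu=0,1$, a *perturbed firm of type $\nu$* has

$$h(z)=-AV\varphi(z),\qquad V\sim\mu_\nu.$$

In model (b), $\varphi\equiv1$. In model (a), $\varphi(z)=\exp(-|z-x|^2/b^2)$ with $b=(C_\varphi A/L)^{1/s}$. Here $C_\varphi$ is a constant such that, for all $u\in\mathbb R^d$, the function $e^{-|u|^2}$ differs from its Taylor polynomial of degree $\lceil s\rceil-1$ at $0$ by at most $C_\varphi|u|^s$. Thus (v) holds, and $h(x)=-AV$.

Condition on the inputs, and put $\xi=A^2\sigma^{-2}\sum_t\varphi(x_t)^2$. Let $\Lambda_V$ be the likelihood ratio of the outputs given $V$, relative to pure noise. Under pure noise, $E\Lambda_V\Lambda_{V'}=e^{\xi VV'}$. Since the moments agree up to order $k$,

$$E\Big(\int\Lambda_V\,d(\mu_0-\mu_1)(V)\Big)^2=\sum_{j>k}\frac{\xi^j}{j!}\Big(\int V^jd(\mu_0-\mu_1)\Big)^2\le4^{-k}e^{4\xi}.$$

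The conditional total variation distance between the two types is therefore at most $2^{-k}e^{2\xi}$.

In model (a) we have $E\varphi(x_t)^2\le Cb^d$ and $2+d/s=1/\gamma$. So in both models $A^2E\varphi(x_t)^2\le CA^{1/\gamma}$. Since $A\varphi\le1$, it follows that $Ee^{2\xi}\le(1+CA^{1/\gamma})^T$. The laws of the data of the two types of firm are thus at distance at most

$$2^{-k}\exp(CTA^{1/\gamma}).\tag{4.15}$$

*Part (a).* Apply Lemma 5 with $p=1$ and $\delta=c_4k^{-2}$. In population $\nu$, a firm is perturbed of type $\nu$ with probability $A^\alpha$. Otherwise its function is the constant $-V'$, where $V'$ has law $\mu$ conditioned on $(A,1]$.

In population 0, the variable $-\theta$ has law $\mu$. So $f=0$ and $F(u)=u^\alpha$.

In population 1, $f=-A\delta$. For $u\le A(1-\delta)$, the value $F(u)$ lies between $(1-\eta)(u/(1-\delta))^\alpha$ and $(1+\eta)(u/(1-\delta))^\alpha$. For $A(1-\delta)<u\le1$, it equals $\min(1,(u+A\delta)^\alpha)$, which lies between $u^\alpha$ and $(u/(1-\delta))^\alpha$.

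Both populations therefore belong to $\mathcal P$, and their frontiers differ by $c_4A/k^2$. The distance between the laws of the whole panel is at most $NA^\alpha$ times the distance between the two types of perturbed firm. We make three choices of $A$ and $k$.

1. Take $k=1$ and $A=(2N)^{-1/\alpha}$. The distance is at most $1/2$, which gives the lower bound $cN^{-1/\alpha}$.

2. If $\ell\le T$, take $A=(\ell/T)^\gamma$. Then $NA^\alpha\le e^\ell\ell^{\alpha\gamma}$, and by (4.15) the distance is at most $2^{-k}e^{C\ell}$. This is at most $1/2$ for some $k\asymp\ell$, which gives the lower bound $cT^{-\gamma}\ell^{\gamma-2}$.

3. If $\ell>T$, take $k=T$, $A=\min(1,\sigma)$ and $\varphi\equiv1$ in both models, and change the errors of the perturbed firms. Given $V$, let their outputs be independent, equal to $-A$ with probability $V$ and to $0$ otherwise. Condition (iii) holds. The law of these outputs depends only on the first $T$ moments of $V$, so the distance is zero. This gives the lower bound $cT^{-2}$.

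Together these prove (a).

*Part (b).* The term $N^{-1/\alpha}$ comes from the first choice above. That choice also settles the case of bounded $T$, since $N\le T^{p_0}$ is then bounded.

For large $T$, let $A=(\log(eN)/T)^\gamma\le1$ and $p=A^\alpha$. Let every firm of population $\nu$ be perturbed of type $\nu$. Choose $k\asymp\log(eN)$ so that $N$ times (4.15) is at most $1/2$. Then $k\le C(1+p_0\log T)$, while $p\le T^{-\alpha\gamma/2}$ for large $T$. So the second hypothesis of Lemma 5 holds for large $T$, with a small constant $\delta=\delta(p_0)$.

In both populations $F(u)=1$ for $u\ge A$. For $u\le A$, population 0 has $F(u)\ge p(u/A)^\alpha=u^\alpha$, and population 1 has $F(u)\ge(1-\eta)u^\alpha$. Both belong to $\mathcal P^0$, and their frontiers differ by $A\delta$. This proves (b). ∎

## 5 Conclusions

The factor $\log N$ in (1.1) is not a necessary cost of estimating a frontier from a panel. Under the General Setup, additional firms can be used to undo part of the noise, and for $\ell\le T^\kappa$ the optimal rate is $N^{-1/\alpha}+T^{-\gamma}\ell^{\gamma-2}$. In this range, knowing that the errors are Gaussian and the inputs uniform would not improve the rate.

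Some questions remain open. In the nonparametric model, our upper and lower bounds do not match when $\ell$ is of larger order than $T^\kappa$. The estimators use the smoothness, the exponent $\alpha$ and the constants of the class, and we give no data-driven choice of them. The constants have not been optimized, so we make no claim about small panels. Finally, the results concern a single input level and errors that are independent over time.

## References

[1] Aigner, D.J., Lovell, C.A.K. and P. Schmidt (1977), Formulation and estimation of stochastic frontier production function models, *Journal of Econometrics*, 6, 21-37.

[2] Ben-Moshe, D. and D. Genesove (2025), Assignment at the frontier: identifying the frontier structural function and bounding mean deviations, arXiv:2504.19832.

[3] Brunel, V.-E., Klusowski, J.M. and D. Yang (2021), Estimation of convex supports from noisy measurements, *Bernoulli*, 27, 772-793; arXiv:1804.09879.

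[4] Cai, T.T. and M.G. Low (2011), Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, *Annals of Statistics*, 39, 1012-1041.

[5] DeVore, R.A. and G.G. Lorentz (1993), *Constructive Approximation*, Springer, Berlin.

[6] Giles, M.B. (2008), Multilevel Monte Carlo path simulation, *Operations Research*, 56, 607-617.

[7] Goldenshluger, A. and A. Tsybakov (2004), Estimating the endpoint of a distribution in the presence of additive observation errors, *Statistics and Probability Letters*, 68, 39-49.

[8] Hall, P. and L. Simar (2002), Estimating a changepoint, boundary, or frontier in the presence of observation error, *Journal of the American Statistical Association*, 97, 523-534.

[9] Kneip, A. and L. Simar (1996), A general framework for frontier estimation with panel data, *Journal of Productivity Analysis*, 7, 187-212. Statements and theorem numbers are quoted from the version of August 1995.

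[10] Kneip, A., Simar, L. and I. Van Keilegom (2015), Frontier estimation in the presence of measurement error with unknown variance, *Journal of Econometrics*, 184, 379-393.

[11] Kuczyński, J. and H. Woźniakowski (1992), Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start, *SIAM Journal on Matrix Analysis and Applications*, 13, 1094-1122.

[12] Lee, J. and E.H. Kennedy (2026), Minimax rates for learning smooth populations of parameters, arXiv:2610.04135.

[13] Lepski, O., Nemirovski, A. and V. Spokoiny (1999), On estimation of the $L_r$ norm of a regression function, *Probability Theory and Related Fields*, 113, 221-253.

[14] Mastroianni, G. and V. Totik (2000), Weighted polynomial inequalities with doubling and $A_\infty$ weights, *Constructive Approximation*, 16, 37-71.

[15] Morozov, V. (2022), Inference on extreme quantiles of unobserved individual heterogeneity, arXiv:2210.08524.

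[16] Nemirovsky, A.S. and D.B. Yudin (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

[17] Park, B. and L. Simar (1994), Efficient semiparametric estimation in a stochastic frontier model, *Journal of the American Statistical Association*, 89, 929-936.

[18] *Replication counts for estimating a distribution of means*, preprint, arXiv:2612.50815.

[19] Satchachai, P. and P. Schmidt (2010), Estimates of technical inefficiency in stochastic frontier models with panel data: generalized panel jackknife estimation, *Journal of Productivity Analysis*, 34, 83-97.

[20] Schmidt, P. and R.C. Sickles (1984), Production frontiers and panel data, *Journal of Business and Economic Statistics*, 2, 367-374.

[21] Stone, C.J. (1980), Optimal rates of convergence for nonparametric estimators, *Annals of Statistics*, 8, 1348-1360.

[22] Tian, K., Kong, W. and G. Valiant (2017), Learning populations of parameters, *Advances in Neural Information Processing Systems*, 30.

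[23] Wang, Y., Baharav, T.Z., Han, Y., Jiao, J. and D. Tse (2022), Beyond the best: estimating distribution functionals in infinite-armed bandits, *Advances in Neural Information Processing Systems*, 35; arXiv:2211.01743.
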